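# Folding versus branching in narrow neural networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ren and Lim proved that width-$d$ networks with monotonic activations cannot separate linked classes in $\mathbb R^d$. Nonmonotonic activations and skip connections both escape this barrier by folding, and they placed the two in one expressivity class. We determine how much a fold can unlink and show that the two mechanisms are not equivalent.

In $\mathbb R^3$, we give a pair of classes whose separation by a width-3 feedforward network requires exactly $n-1$ turning points, summed over the activations of all neurons. A width-3 ReLU ResNet separates the same pair with $\lceil\log_2 n\rceil+4$ blocks. In $\mathbb R^9$, and in infinitely many higher dimensions, a ResNet with one noninvertible block separates a pair that no feedforward network of the same width can separate, at any depth and with any continuous activations. Both advantages appear exactly when a residual branch is allowed three neurons instead of two.

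## 1 Introduction

Topologists have long used two kinds of noninjective maps between manifolds of equal dimension. A *fold*, modeled on $x\mapsto|x|$, is singular along a hypersurface. A *branched cover*, modeled on complex squaring, is singular in codimension two. We will see that coordinatewise activations can only fold, while skip connections can do more.

Take the Hopf link as a starting point. Ren and Lim (2026) show that a width-3 monotonic network cannot separate its two circles, and that a few folds can. Now take $n$ pairwise linked circles as one class, enclose each in a torus, and take the tori as the other class. These sleeves keep the circles from passing through one another.

How many folds does this pair require? The answer is $n-1$, even when arbitrary homeomorphisms are free. Yet one residual block, acting as a branched cover, removes all $\binom n2$ links between the circles at once.

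Ren and Lim's Theorem 5.2 says that ResNets can reproduce the topological operations of nonmonotonic activations. Our examples show that it cannot be improved to an equivalence.

**Our contributions.**

1. **An exact count.** The sleeved Hopf link requires exactly $n-1$ turning points (Theorem 3.7). Each additional turning point therefore strictly enlarges what width-3 networks of unlimited depth can classify.
2. **An exponential depth gap.** A width-3 ResNet with $L+4$ blocks separates a pair for which width-3 GELU, Swish or Mish networks need at least $(2^L-1)/3$ hidden layers (Theorem 5.1).
3. **A gap that depth cannot close.** For $d=2^k+1\ge9$, width-$d$ ResNets separate strictly more pairs than width-$d$ feedforward networks with arbitrary continuous activations (Theorems 4.4 and 5.2).
4. **A sharp threshold.** Neither advantage is available to ReLU ResNets with two neurons per block.

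*Table 1. Separation at width $d$. FM: feedforward monotonic. FN: feedforward with continuous activations. R2, R3: ReLU ResNets with two or three neurons per block.*

| Pair | FM | FN | R2 | R3 |
|---|---|---|---|---|
| Hopf link (Ren and Lim) | ✗ | ✓ | ✓ | ✓ |
| Sleeved Hopf link, $d=3$ | ✗ | $n-1$ turning points | $\ge(n-1)/5$ blocks | $\le\lceil\log_2n\rceil+4$ blocks |
| Projective pair, $d=9,17,33,\dots$ | ✗ | ✗ | ✗ | ✓ |

Sections 3 and 4 develop the lower bounds, and Section 5 gives the constructions. Every proof that is sketched in the main text is completed in the appendices.

## 2 Related Work

The closest work is Ren and Lim (2026), whose setting we adopt. Like the width bounds of Hanin and Sellke (2017) and Johnson (2019), their obstruction depends on monotonicity. Chu and Weinkove (2026) obtain width bounds from immersions of projective spaces, again for monotonic activations. On the positive side, leaky ReLU networks approximate diffeomorphisms (Hwang, 2023), and so separate classes lying in disjoint balls (Yang et al., 2026).

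Narrow ResNets are universal in $L^1$ (Lin and Jegelka, 2018), a norm that tolerates errors on small sets. Zhou et al. (2026) study their minimum width, and Kuehn et al. (2026) study restrictions on their level sets. Mijoski and Karbevski (2026) show that absorbing a skip connection exactly into one hidden layer generically costs $d$ more neurons. Our comparison permits any depth and asks only for correct classification.

Several ingredients are classical. These are the cup product formula for linking numbers (Rolfsen, 1976), the embedding of projective space by squaring polynomials (Hopf, 1940; James, 1959), and the use of the cohomology ring of its complement (Massey, 1959). Repeated halving is the device of Telgarsky (2016). Removing the shortest oscillation of a function is persistence simplification (Edelsbrunner et al., 2002). The collinearity argument in Theorem 4.4 is in the spirit of the quadrisecant counts of Budney et al. (2005).

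## 3 The Sleeved Hopf Link: An Exact Count

A *width-$d$ feedforward network* composes affine maps of $\mathbb R^d$ with coordinatewise continuous activations, which may differ between neurons. An activation has at most $T$ *turning points* if $\mathbb R$ is a union of $T+1$ intervals on which it is monotonic. Absolute value, GELU, Swish and Mish each have one.

A *width-$d$ ResNet* composes blocks
$$p\mapsto p+b+\sum_{i=1}^h v_i\operatorname{ReLU}(\ell_i(p)),$$
where $b,v_i\in\mathbb R^d$, the functions $\ell_i$ are affine, and $h\le d$ is the number of *neurons*. This is Ren and Lim's Definition A.2 with ReLU. A map *separates* two compact sets if their images lie strictly on opposite sides of a hyperplane.

**Example 3.1 (Sleeved Hopf link).** Let $n\ge2$. Embed a solid torus $D\times S^1$ in $\mathbb R^3$, tame and unknotted, so that its fibers $\{c\}\times S^1$ have pairwise linking number $\pm1$. Let $\Gamma\subset D$ be a chain of simple closed curves $\gamma_1,\dots,\gamma_n$ with disjoint interiors, each touching the next. Choose $c_i$ inside $\gamma_i$, and put
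$$K_i=\{c_i\}\times S^1,\qquad X_n=K_1\cup\dots\cup K_n,\qquad Y_n=\Gamma\times S^1.$$
Thus $X_n$ is the $n$-component Hopf link, and $Y_n$ is the union of its sleeves.

### 3.1 Fold Numbers

Define the *fold* and the *zigzag* by
$$V(z)=|z|,\qquad Z(z)=\begin{cases}z,&z\le1,\\2-z,&1\le z\le2,\\z-2,&z\ge2.\end{cases}$$
We let them act on the last coordinate $z$ of $\mathbb R^d$.

**Definition 3.2 (Fold number).** Assign cost $0$ to homeomorphisms of $\mathbb R^d$, cost $1$ to $V$, and cost $2$ to $Z$. A map has *fold number at most $T$* if it is a locally uniform limit of compositions of total cost at most $T$.

Fold numbers are subadditive under composition. Separation is an open condition, so whenever such a limit separates a pair, one of the compositions does too. The two classes then remain disjoint at every stage of that composition.

**Lemma 3.3 (Cost of a layer).** Affine maps have fold number $0$. An activation with $T$ turning points, applied to one coordinate, has fold number at most $T$. A block with at most two neurons has fold number at most $5$.

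*Proof sketch.* Remove oscillations one at a time, shortest first. A two-neuron block reduces to two families of functions with at most three turning points each. See Appendix A. ∎

### 3.2 Network Operations and Linking Rank

In the rest of this section, linking and winding numbers are taken modulo 2. Let $F$ be continuous with $F(X_n)\cap F(Y_n)=\varnothing$, and put $\Omega=\mathbb R^3\setminus F(Y_n)$. Images are always understood as parametrized by $F$. For a loop $c$ in $\Omega$, define:

- $\kappa(c)$, its linking number with the image of a fiber over $\Gamma$;
- $\mu_j(c)$, its linking number with $F(\gamma_j\times\{*\})$;
- $w_j(c)$, the winding number of $F(\gamma_j\times S^1)$ about any point of $c$.

Since $\Gamma$ is connected, the choice of fiber is immaterial. Write $\lambda=(\mu,\kappa)\in\mathbb F_2^{n+1}$. Call $c$ *essential* if $\kappa(c)=1$, and call the level sets of $w:\Omega\to\mathbb F_2^n$ *cells*.

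**Definition 3.4 (Linking rank).** The *linking rank* $\nu(F)$ is the dimension of the span of the vectors $\lambda(F K_i)$ for which $FK_i$ is essential.

Initially $\lambda(K_i)=(e_i,1)$, so $\nu=n$. Homeomorphisms preserve $\nu$, and separation forces $\nu=0$. The next lemma shows that the sleeves constrain every loop in $\Omega$, including loops that carry no data.

**Lemma 3.5 (Linking between cells).** Suppose $\nu(F)\ge2$. There is a vector $w_0$ such that every loop in $\Omega$ satisfies
$$\lambda(c)=\kappa(c)\,(w(c)+w_0,\,1).\tag{1}$$
Any two loops in different cells satisfy
$$\operatorname{link}(c,c')=\kappa(c)\kappa(c').\tag{2}$$

*Proof.* We first show that disjoint loops $c,c'$ in $\Omega$ obey
$$\kappa(c')\mu(c)+\kappa(c)\mu(c')=\operatorname{link}(c,c')\,\bigl(w(c)+w(c')\bigr).\tag{3}$$
Perturb the loops to a smooth link. The group $H_2(S^3\setminus(c\cup c');\mathbb F_2)$ is generated by a thin torus around $c$. On that torus, the cup product of the classes "linking with $c$" and "linking with $c'$" takes the value $\operatorname{link}(c,c')$. The torus $F(\gamma_j\times S^1)$ represents $w_j(c)+w_j(c')$ times the generator. Evaluating the cup product on it gives coordinate $j$ of (3).

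Choose essential loops $C_1,C_2$ with different values of $\mu$. Small perturbations preserve $\kappa,\mu,w$, so we may assume disjointness where needed. By (3), $w(C_i)+\mu(C_i)$ is the same vector $w_0$ for $i=1,2$. For any loop $c$, (3) now reads
$$\mu(c)+\kappa(c)\mu(C_i)=\operatorname{link}(c,C_i)\,\bigl(w(c)+w_0+\mu(C_i)\bigr).$$
If $\kappa(c)=1$, choose $i$ with nonzero left side to get $\mu(c)=w(c)+w_0$. If $\kappa(c)=0$ and $\mu(c)\ne0$, then $\mu(c)=w(c)+w_0+\mu(C_i)$ for both $i$, which is impossible. This proves (1), and substituting (1) into (3) proves (2). ∎

**Lemma 3.6 (One turning point, one component).** Provided the classes remain disjoint, $\nu(Z\circ F)\ge\nu(F)-2$. If $\nu(F)\ge3$, then likewise $\nu(V\circ F)\ge\nu(F)-1$.

*Proof sketch.* The full preimage of a folded loop contains extra loops that are symmetric about a crease. Two loops symmetric about one crease are unlinked, so by (2) the essential ones occupy a single cell. A parity argument shows that data loops outside at most two exceptional cells stay essential. See Appendix B.1. ∎

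### 3.3 Separation Cost for the Sleeved Hopf Link

**Theorem 3.7 (Exact unlinking cost).** The least fold number of a map separating $X_n$ from $Y_n$ is $n-1$. Moreover:

1. The activations of any separating width-3 feedforward network have at least $n-1$ turning points in total.
2. Some separating width-3 network has $n-1$ absolute value neurons, and all its other neurons are monotonic.
3. Any separating width-3 ResNet with at most two neurons per block has at least $(n-1)/5$ noninvertible blocks.

*Proof.* The quantity $\max(\nu-1,0)$ must fall from $n-1$ to $0$. By Lemma 3.6, a zigzag lowers it by at most $2$. A fold lowers it by at most $1$, which is automatic when $\nu\le2$. This proves the lower bound, and Lemma 3.3 gives statements 1 and 3. Appendix B.2 supplies the matching construction and statement 2. ∎

## 4 Higher Dimension, Arbitrary Activations

The sleeved Hopf link can be dismantled one component at a time. We now give a pair whose linking cannot be divided into parts. Cohomology in this section has coefficients in $\mathbb F_2$.

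### 4.1 Indivisible Linking

**Example 4.1 (Projective pair).** Let $e\ge2$ be a power of two, and put $m=2e+1$ and $d=4e+1$. View $S^d$ as the unit sphere in the space of complex polynomials of degree at most $2e$. For polynomials $q$ of degree at most $e$, the map $[q]\mapsto q^2/\|q^2\|$ embeds $\mathbb{RP}^m$ smoothly in $S^d$. Let $X$ be its image.

Let $E$ be the complement of a small open metric tube around $X$. Let $Y$ be the $(d-2)$-skeleton of a semialgebraic triangulation of $E$. Stereographic projection from a point outside $X\cup Y$ places both sets in $\mathbb R^d$. The first case is $\mathbb{RP}^5$ and a 7-dimensional complex in $\mathbb R^9$.

The space $E$ is simply connected, and Alexander duality gives $H_j(E;\mathbb Z)=0$ for $j\ge d-2$. It is therefore homotopy equivalent to a finite complex $Y_0$ of dimension at most $d-2$ (Hatcher, 2002, Proposition 4C.1). By cellular approximation, the equivalence may be taken to map $Y_0$ into $Y$. We use $Y_0$ to parametrize the second class.

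Every continuous $F$ that keeps the classes disjoint has a Gauss map $X\times Y_0\to S^{d-1}$. Let $\omega(F)$ be the pullback of the generator. By Alexander duality,
$$\omega:=\omega(\mathrm{id})=\sum_{i=1}^m \xi^i\otimes\eta_i,$$
where $\xi$ generates $H^1(X)$ and $\eta_i$ generates $H^{d-1-i}(Y_0)$. The class $\eta_i$ is linking with $\mathbb{RP}^i\subset X$.

**Lemma 4.2 (Indivisibility).** The only classes in $H^{d-1}(X\times Y_0)$ annihilated by $Sq^1$ and $Sq^2$ are $0$ and $\omega$.

*Proof.* The class $\omega$ comes from a sphere, so both operations annihilate it. The Cartan formula then gives $Sq^1\eta_{i+1}=i\eta_i$ and $Sq^2\eta_{i+2}=\binom i2\eta_i$. If both operations annihilate $\sum a_i\xi^i\otimes\eta_i$, it follows that
$$i(a_i+a_{i+1})=0,\qquad \tbinom i2(a_i+a_{i+2})=0$$
whenever the indices are in range. Hence $a_{4j+1}=a_{4j+2}=a_{4j+4}=a_{4j+3}=a_{4j+5}$. Since $m\equiv1\pmod4$, all coefficients agree. ∎

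**Lemma 4.3 (A nonzero triple product).** On $X^2\times Y_0^2$, with coordinates $x,x',y,y'$,
$$\omega(x,y')\,\omega(x,y)\,\omega(x',y)\ne0.$$

*Proof sketch.* This reduces to $\eta_m\eta_{m-1}\ne0$. That product counts the ways to divide the $2e$ roots of a polynomial into two equal groups, and this number is odd. See Appendix C. ∎

### 4.2 General Continuous Activations

**Theorem 4.4 (Folding impossibility).** No map of finite fold number separates the projective pair. Consequently, no width-$d$ feedforward network with continuous activations separates it, and neither does any width-$d$ ResNet with at most two neurons per block.

*Proof.* Separation forces $\omega(F)=0$, and homeomorphisms preserve $\omega(F)$. On compact data, a fold is a zigzag up to affine maps. It therefore suffices to show that $\omega(F)=\omega$ implies $\omega(Z\circ F)=\omega$ whenever the classes remain disjoint.

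Let $S\subset X\times Y_0$ consist of the pairs $(x,y)$ whose images under $F$ lie on one vertical line. Write $z_x,z_y$ for the heights of these images. Neither $z_x-z_y$ nor $Z(z_x)-Z(z_y)$ vanishes on $S$. Their signs, in this order, divide $S$ into disjoint compact sets $S_{++},S_{+-},S_{-+},S_{--}$.

Pull back the generator of $H^{d-1}(\mathbb R^{d-1},\mathbb R^{d-1}\setminus0)$ by the difference of horizontal coordinates. By excision, the result splits into four relative classes supported on these four sets. By naturality, $Sq^1$ and $Sq^2$ annihilate each summand. Their absolute classes $\omega_{\pm\pm}$ thus belong to $\{0,\omega\}$, by Lemma 4.2.

A vertical ray is dual to the generator of $H^{d-1}(\mathbb R^d\setminus0)$. Using the upward and downward rays gives
$$\omega=\omega_{++}+\omega_{+-}=\omega_{-+}+\omega_{--},\qquad \omega(Z\circ F)=\omega_{++}+\omega_{-+}.$$
Suppose $\omega(Z\circ F)\ne\omega$. Then either $\omega_{++}=\omega_{-+}=\omega$ or $\omega_{--}=\omega_{+-}=\omega$.

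In the first case, Lemma 4.3 gives $\omega_{-+}(x,y')\,\omega_{++}(x,y)\,\omega_{-+}(x',y)\ne0$. The three supports must therefore meet, so there are points with
$$(x,y')\in S_{-+},\qquad (x,y)\in S_{++},\qquad (x',y)\in S_{-+}.$$
The first condition forces $z_x<2$, because $Z$ increases on $[2,\infty)$. The third forces $z_y>1$. The second then gives $1<z_y<z_x<2$ and $Z(z_x)>Z(z_y)$. This is impossible, because $Z$ decreases on $[1,2]$. The other case follows by exchanging the roles of the two classes.

Finally, a separating feedforward network would still separate after its activations were closely approximated by piecewise linear functions with finitely many pieces. Lemma 3.3 now gives both consequences. ∎

## 5 Beyond Folding: Architectural Mechanisms

We give two operations that a third neuron makes possible. Appendix D contains the full constructions.

### 5.1 Branched Covers

The map
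$$Q(x,y)=\bigl(|x|-|x+y|,\ |y|-|x+y|\bigr)$$
is a piecewise linear version of complex squaring, and it uses three neurons.

**Theorem 5.1 (Unlinking in logarithmic depth).** For each $n\ge2$, an explicit polyhedral sleeved Hopf link $(X_n,Y_n)$ is separated by a width-3 ResNet with $\lceil\log_2n\rceil+4$ blocks. Only two of the blocks are noninvertible.

*Proof sketch.* We position the solid torus so that $Q\times\mathrm{id}$ is injective on it and removes its twist. Two more blocks compute the projection to $D$. Repeated halving then carries all $n$ sleeves onto one. ∎

### 5.2 Valleys That Exchange Depth

For $|s|\le1$, put
$$W(s,z)=\min\bigl(|z+1|-s,\ |z-1|+s\bigr)=|z+1|-|z-s|+|z-1|-1.$$
As a function of $z$, this has two valleys, and the sign of another coordinate $s$ decides which is deeper. A coordinatewise activation must keep its valleys in one fixed order of depth.

**Theorem 5.2 (One noninvertible block suffices).** The projective pair is separated by a width-$d$ ResNet in which one block has three neurons and all other blocks are invertible and have one neuron.

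*Proof sketch.* In general position, $X$ lies on two graphs over $\mathbb R^{d-1}$, which we use as the valley floors. Where $Y$ meets one floor, the other must be deeper. The two sets on which these demands arise have small enough dimension to be moved to opposite sides of $s=0$. ∎

### 5.3 Neuron Threshold and Design Implications

The maps $V$ and $Z$ are blocks with one and two neurons. By the factorization in Appendix A, two-neuron ResNets therefore separate every pair that a feedforward network of the same width separates. Theorems 4.4 and 5.2 show that three-neuron ResNets separate strictly more when $d=2^k+1\ge9$.

Thus changing the activation in a bottleneck cannot always replace a skip connection. Nor can adding invertible layers, since our lower bounds charge nothing for homeomorphisms.

## 6 Conclusion

A single linking number cannot distinguish skip connections from nonmonotonic activations, because both can remove it. Products of linking classes do distinguish them. In dimension three the difference is exponential in depth, and in dimension nine no depth compensates for it.

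We have proved the latter separation only for $d=2^k+1\ge9$. Theorem 4.4 covers the coordinatewise maps that Ren and Lim obtain from attention, but we make no claim about general attention layers.

## Appendix A. Network Architecture

### A.1 Realizing Maps by Networks

Conjugating a block by an invertible affine map gives a block with the same number of neurons. Invertible affine maps between blocks can therefore be moved to the end, where they do not affect separation.

Since $|t|=\pm t+2\operatorname{ReLU}(\mp t)$, a map $p\mapsto Ap+b+\sum_{i=1}^hv_i|\ell_i(p)|$ counts as an $h$-neuron block whenever replacing each $|\ell_i|$ by a suitable $\pm\ell_i$ gives an invertible affine map. This condition holds for every such map used below.

Width-$d$ leaky ReLU networks, with positive slopes that may vary between layers, approximate every $C^2$ diffeomorphism of $\mathbb R^d$ uniformly on compact sets (Hwang, 2023, Theorem 1). We may perturb their weight matrices to be invertible. A leaky ReLU on one coordinate is an invertible one-neuron block, so the result also applies to ResNets made of such blocks. For $d=3$ it covers all homeomorphisms, which are locally uniform limits of diffeomorphisms (Munkres, 1960).

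### A.2 Proof of Lemma 3.3

Every affine map is a limit of invertible ones.

**Activations.** On a compact interval, approximate the activation by a piecewise linear $\sigma$ with nonzero slopes and at most $T$ turning points. Extend it affinely to $\mathbb R$. With no turning point it is a homeomorphism. With one, it is $V$ up to homeomorphisms.

Otherwise choose consecutive turning points $p<q$ minimizing $|\sigma(p)-\sigma(q)|$. The adjacent monotonic intervals contain points $p'<p$ and $q'>q$ with $\sigma(p')=\sigma(q)$ and $\sigma(q')=\sigma(p)$. On $[p',q']$, the function traverses one interval three times. Hence
$$\sigma=\sigma_1\circ Z\circ\chi,\tag{4}$$
where $\chi$ is a piecewise linear homeomorphism sending $p',p,q,q'$ to $0,1,2,3$, and $\sigma_1$ has two fewer turning points. Induction gives cost at most $T$. The homeomorphisms used here are compositions of affine maps and leaky ReLUs.

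We will also use a variant of (4). Composing $Z\circ\chi$ with a further homeomorphism gives $\sigma=\rho\circ\zeta$, where $\rho$ has two fewer turning points and $\zeta$ is a map of cost $2$ that is the identity outside a compact interval.

**Two-neuron blocks.** By taking limits, we may assume generic parameters. Use $u_i=\ell_i$ as the first two coordinates. Up to a shear and invertible affine maps, the block fixes the other coordinates and acts on $u=(u_1,u_2)$ by $u\mapsto\operatorname{ReLU}(u)+Mu$.

Since $M_{12}\ne0$, we may take the first output $y$ and $z=u_1$ as source coordinates. The map becomes $(y,z)\mapsto(y,\psi(y,z))$, where
$$\psi=\operatorname{ReLU}(u_2)+M_{22}u_2+M_{21}z,\qquad u_2=\frac{y-\operatorname{ReLU}(z)-M_{11}z}{M_{12}}.$$
The function $\psi$ is positively homogeneous. For fixed $y$, it has nonzero slopes and at most three breakpoints. Its slopes at $\pm\infty$ do not depend on $y$.

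Write $\psi(\pm1,\cdot)=\rho_\pm\circ\zeta_\pm$, where $\rho_\pm$ has at most one turning point and $\zeta_\pm$ is either the identity or a map of the kind just described. With $t=\max(\pm y,0)$, consider the two maps
$$(y,z)\mapsto\bigl(y,\ t\,\zeta_\pm(z/t)\bigr),$$
interpreted as the identity when $t=0$. Replacing $t$ by $t+\varepsilon$ makes each conjugate to $\mathrm{id}\times\zeta_\pm$. Each therefore has fold number at most $2$.

The remaining factor is $(y,z)\mapsto(y,|y|\rho_\pm(z/|y|))$, with the sign that of $y$, extended by $\psi(0,z)$ at $y=0$. It is either a family of homeomorphisms or a family with one continuously varying turning point. Its cost is at most $1$, for a total of $5$. ∎

## Appendix B. Proofs for Section 3: Counting Folds

### B.1 Proof of Lemma 3.6

All chains and linking numbers are modulo 2. We may assume $\nu(F)\ge2$, so Lemma 3.5 applies. Perturb the data loops to generic polygons. Primes on $\kappa$ and $\lambda$ denote their values after applying $Z$.

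**Lifts.** For a data loop $K$, let $\widehat K$ be the sum of all lifts of the edges of $Z(K)$. It lies in $\Omega$, since the classes remain disjoint. For every loop $c$ whose image misses $Z(K)$,
$$\operatorname{link}(ZK,Zc)=\operatorname{link}(\widehat K,c).\tag{5}$$
To see this, lift a generic 2-chain bounded by $Z(K)$. The extra edges over $z=0,1$ cancel in pairs, so the lifted chain has boundary $\widehat K$. Its intersections with $c$ correspond to those of the original chain with $Z(c)$. In particular, $\lambda'(K)=\lambda(\widehat K)$.

**Exceptional cells.** Call the slab $j-1\le z\le j$ *sheet $j$*, for $j=1,2,3$. For $j=1,2$, a *$j$-double* is a loop in $\Omega$ formed by an arc in sheet $j$ with both ends on $z=j$, together with its reflection in that plane.

Two disjoint $j$-doubles have linking number zero, because the reflection reverses both loops and the ambient orientation. Disjoint loops on opposite closed sides of a plane also have linking number zero. By (2), two essential loops in either situation lie in the same cell.

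A cell has *type $j$* if it contains an essential $j$-double. It has *type 0* if two different sheets each contain an essential loop of that cell. The preceding observation gives three facts:

- There is at most one cell of each type.
- A type 0 cell contains every essential loop that lies in a single sheet.
- At most two cells have a type. Indeed, a type 0 cell contains an essential loop in sheet 1 or sheet 3. It coincides with any type 2 cell in the former case, and with any type 1 cell in the latter.

Call the cells with a type *exceptional*. Let $U$ be the span of their vectors $(w+w_0,1)$, so that $\dim U\le2$. We claim that every essential data loop $K$ in a nonexceptional cell satisfies
$$\kappa'(K)=1,\qquad \lambda'(K)\equiv\lambda(K)\pmod U.\tag{6}$$
The other essential data loops have $\lambda\in U$, so (6) proves the zigzag inequality.

**Case 1: $K$ lies in $0<z<2$ or in $1<z<3$.** By symmetry, assume the former. Then $\widehat K=L_1+L_2+L_3$, where $L_j$ is a loop in sheet $j$.

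Suppose $K$ crosses $z=1$. Then $L_1$ and $L_2$ both meet $K$, and each differs from $K$ by 1-doubles that meet $K$. These doubles are inessential, since the cell is not of type 1. Thus $L_1$ and $L_2$ are both essential, and the cell has type 0, a contradiction.

So $K$ is one of the $L_j$. If another $L_j$ were essential, it would lie in the same cell and again give it type 0. By (1), $\lambda'(K)=\lambda(K)$.

**Case 2: all other loops.** The part of $K$ in $1\le z\le3$ consists of arcs with ends on the boundary planes. Lift their images to sheets 1 and 2 to obtain a sum $G_1$ of 1-doubles. Similarly, the part in $0\le z\le2$ gives a sum $G_2$ of 2-doubles. Comparing edges sheet by sheet gives
$$\widehat K=K+G_1+G_2.$$
Write $G_j=E_j+N_j$, where $E_j$ collects the doubles in exceptional cells. The loops of $N_j$ are inessential. Equation (1) now proves the congruence in (6), and it remains to show that $\kappa(E_1)=\kappa(E_2)$.

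Let a star denote a small generic horizontal translation, chosen so that $Z(K)$ and $Z(K^*)$ are disjoint. The image of a double traverses an arc twice. Hence (5) and (2) give
$$0=\operatorname{link}(E_1,\,K^*+G_1^*+N_2^*+E_2^*)=\kappa(E_1)+0+0+\operatorname{link}(E_1,E_2^*).$$
In the same way,
$$0=\operatorname{link}(E_2^*,\,K+G_2+N_1+E_1)=\kappa(E_2)+\operatorname{link}(E_1,E_2^*).$$
This proves (6).

**A single fold.** Up to affine maps, $V$ is $Z$ applied to data in $0<z<2$. Only the first half of Case 1 occurs, and it applies to every cell that has neither type 0 nor type 1.

If $\nu(F)\ge3$, some essential data loop lies in such a cell. Case 1 places that loop in a single sheet, so no type 0 cell exists. All essential data loops outside one cell therefore keep their values of $\lambda$, and the rank falls by at most one. ∎

### B.2 Separation with $n-1$ Folds

We prove a stronger statement by induction on $n\ge2$. Let the first class be an $n$-component Hopf link together with a finite set $P$. Let the second be any disjoint compact set whose unbounded complementary component contains $P$. Then $n-1$ folds suffice.

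**Standard position.** Place $K_2,\dots,K_n$ as fibers of a round, once twisted solid torus $N$ about the $z$-axis. If $n\ge3$, put $N$ above $z=0$. If $n=2$, center $N$ on this plane, with $K_2$ as its core. Let $K_1$ be a vertical rectangle encircling $N$, symmetric about $z=0$.

Divide $N$ by fibered annuli into $n-1$ solid tori with cores $K_2,\dots,K_n$. Let $\Xi$ be the union of their boundaries, a large sphere centered at the origin, and a vertical arc joining the top of $N$ to that sphere and missing $K_1$.

The complement of $\Xi$ in $S^3$ consists of $n$ open solid tori with cores $K_i$ and an open ball around infinity. Move $P$ near infinity. Then expand small neighborhoods of the cores and of infinity until they fill these regions. This limit of homeomorphisms carries the second class into $\Xi$. Finally, place $P$ on $z=0$, outside the sphere.

**Folding.** Apply $V$. The sphere becomes a hemisphere, and $K_1$ becomes an arc disjoint from $V(\Xi)$. Shrink that arc to an endpoint by a limit of homeomorphisms, and add the endpoint to $P$.

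If $n\ge3$, we have reached the situation for $n-1$. If $n=2$, the first class lies in $z=0$ and the second lies in $z\ge0$. Since they are disjoint, subtracting from $z$ a small bump function supported near the first class makes the first class negative and keeps the second nonnegative. This shear separates them.

Replacing all homeomorphisms by leaky ReLU networks, as in Appendix A.1, proves statement 2 of Theorem 3.7. ∎

## Appendix C. Proof of Lemma 4.3

Evaluate the triple product on $[X]$ in the variable $x'$, and on the homology class dual to $\eta_1$ in the variable $y'$. The result is $(\xi\otimes\eta_m)\,\omega$, one of whose components is $\xi^m\otimes\eta_m\eta_{m-1}$. We must show that $\eta_m\eta_{m-1}\ne0$ in $H^*(S^d\setminus X)$.

Fix a polynomial $P$ with $2e$ distinct roots and $P(0)=4$. After normalization to the sphere, the families
$$C=\{q^2+sP:s\ge0\},\qquad C'=\{r^2-s'P:s'\ge0,\ \operatorname{Re}r(0)=0\}$$
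are cones with boundaries $X$ and $\mathbb{RP}^{m-1}$. Here $q,r$ have degree at most $e$ and are taken up to sign. The cones are dual to $\eta_m$ and $\eta_{m-1}$. By Alexander duality, it suffices to show that they meet transversally outside $X$, in a chain whose boundary is nonzero in $H_1(X)$.

At such an intersection we may rescale so that $s+s'=1$. Then $(r+q)(r-q)=P$. The solutions are indexed by the unordered factorizations $P=4AB$ with $\deg A=\deg B=e$ and $A(0)=B(0)=1$. For each factorization,
$$r=tA+t^{-1}B,\qquad q=tA-t^{-1}B,\qquad t\in\mathbb C^*/\{\pm1\}.$$
The condition $\operatorname{Re}r(0)=0$ says that $t=i\tau$ with $\tau>0$.

These intersections are transverse. The polynomials $q,r$ are coprime and at least one has degree $e$. Hence $(\dot q,\dot r)\mapsto q\dot q-r\dot r$ maps onto the polynomials of degree at most $2e$, with kernel $\mathbb C(r,q)$. Since $q(0)=i(\tau+\tau^{-1})\ne0$, it remains onto under the constraint $\operatorname{Re}\dot r(0)=0$.

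Each factorization thus contributes a disc parametrized by $(\tau,s)$. Its ends $\tau\to\infty$ and $\tau\to0$ collapse to the points $[iA]$ and $[iB]$ of $X$. Its boundary consists of the arcs $[i(\tau A\pm\tau^{-1}B)]$, which together form a projective line and so generate $H_1(X)$.

There are $\frac12\binom{2e}{e}$ factorizations. This number is odd because $e$ is a power of two. ∎

## Appendix D. Detailed Constructions Beyond Folding

### D.1 Proof of Theorem 5.1

The map $Q$ is even. It sends the successive rays through $(1,0),(0,1),(-1,1),(-1,0)$ to those through $(0,-1),(-1,0),(1,1),(0,-1)$, and it is linear between them. The three image cones tile the plane. Thus, after a homeomorphism of its source, $Q$ is complex squaring.

Put $\beta(z)=z-|z+1|+|z-1|$. The first three blocks retain $z$ and compute, in turn,
$$(a,b)=Q(x,y),\qquad (a',v)=\bigl(a+2|z|-4,\ b+\beta(z)\bigr),\qquad u=|a'|+|z|-3.$$
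The second block is invertible.

**The solid torus.** In $(a,b,z)$-space, let $T=\{|u|,|v|\le1/5\}$. This solid torus is fibered by the level curves of $(u,v)$. In the coordinates $(a',v,z)$, the fibers are concentric diamonds in parallel planes, so they are pairwise unlinked.

The torus $T$ misses the branch axis $a=b=0$. Indeed, on that axis $|v|\le1/5$ implies either $|z|\le1/5$ and $u\ge4/5$, or $\bigl||z|-2\bigr|\le1/5$ and $u\le-2/5$.

In the complex coordinate $a+ib$, the central fiber consists of the two arcs
$$P(z)=7-3|z|-i\beta(z),\qquad R(z)=1-|z|-i\beta(z),\qquad -3\le z\le3.$$
The ratio $R/P$ is real exactly at $z=-3,-2,0,2,3$, where it equals $1,-1,\frac17,-1,1$. Between these values it passes alternately through the upper and lower half-planes. It therefore winds twice about $0$, and the preimage of $T$ consists of two solid tori, each mapped homeomorphically onto $T$. Choose one and call it $N$.

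The central fiber $K$ of $N$ consists of continuous square roots $p(z),r(z)$ of $P(z),R(z)$ that agree at $z=\pm3$. It has a single maximum in $z$, so it is unknotted.

The loop $r/p$ winds once about $0$. It meets the negative real axis only at $-1/\sqrt7$, so it does not wind about $-1$. Summing the signed changes of argument between the arcs of $K$ and those of the other lift $\widetilde K$, we find that $\operatorname{link}(K,\widetilde K)$ is, up to sign, the winding number of
$$\frac{(2p)(2r)}{(p+r)^2}=\frac{4(r/p)}{(1+r/p)^2}.$$
This winding number is $1$.

Let $K'$ be a nearby fiber of $N$. Since the fibers of $T$ are unlinked, $\operatorname{link}(K,K')+\operatorname{link}(K,\widetilde K')=0$. Hence $\operatorname{link}(K,K')=\pm1$, and $N$ is a solid torus of the kind required in Example 3.1.

**The data and the remaining blocks.** Put $\delta=1/(10n)$. In the $(u,v)$-square, take
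$$c_i=((2i-1)\delta,0),\qquad \gamma_i=\{|u-(2i-1)\delta|+|v|=\delta\}.$$
Let $L=\lceil\log_2n\rceil$. The maps $u\mapsto|u-2^j\delta|$, for $j=L,\dots,1$, carry every $c_i$ to $c_1$ and every $\gamma_i$ to $\gamma_1$. Afterwards, $|u-\delta|+|v|$ equals $0$ on $X_n$ and $\delta$ on $Y_n$.

These $L+1$ operations are approximated, as $\varepsilon\to0$, by the invertible blocks
$$(u,v,z)\mapsto(|u-2^j\delta|+\varepsilon z,\ v,\ u),\qquad (u,v,z)\mapsto(|u-\delta|+|v|+\varepsilon z,\ v,\ u).$$
For small $\varepsilon$, the resulting network of $L+4$ blocks separates the pair. ∎

### D.2 Proof of Theorem 5.2

Let $\pi:\mathbb R^d\to\mathbb R^{d-1}$ be the vertical projection. We use the dimension theory of semialgebraic sets, and the fact that continuous semialgebraic functions on compact semialgebraic sets extend to the ambient space (Bochnak et al., 1998, Chapter 2).

**Step 1: two graphs cover $X$.** Generic linear projections of a submanifold are transverse to the multiple-point and corank strata of multijet space (Mather, 1973). Here $\dim X=m\ge5$ and the target has dimension $2m-2$. After a generic rotation, $\pi|_X$ therefore has no triple points, since $3m<2(2m-2)$. Its singular set has dimension at most $1$. No singular point shares its image with another point, since $1+m<2m-2$.

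Let $H$ be the set of points of $X$ lying directly above another point of $X$, and let $L$ be the set lying directly below another. Then $\overline H\cap L=\varnothing$. Otherwise the lower partners of a sequence in $H$ would converge, along a subsequence, either to a third point on one vertical line or to a singular double point. Similarly, $\overline L\cap H=\varnothing$.

The compact semialgebraic sets
$$\{p\in X:\operatorname{dist}(p,L)\le\operatorname{dist}(p,H)\},\qquad\{p\in X:\operatorname{dist}(p,H)\le\operatorname{dist}(p,L)\}$$
cover $X$ and miss $H$ and $L$, respectively. Thus $\pi$ is injective on each. Extend their height functions to $\mathbb R^{d-1}$, and take the minimum and maximum. This gives continuous semialgebraic functions $g_1\le g_2$ whose graphs cover $X$.

**Step 2: choosing the deeper valley.** Let $\Gamma_i$ be the graph of $g_i$ over $\pi(X)$. Translate $Y$ by a small generic vector, using a diffeomorphism that fixes $X$. Then the compact sets $B_i=\pi(\Gamma_i\cap Y)$ have dimension at most $m+(d-2)-d=m-2$. They are disjoint, because over each point of $\pi(X)$ one of the two graphs lies in $X$.

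The directions of lines meeting both $B_1$ and $B_2$ form a subset of $S^{d-2}$ of dimension at most $2m-4<d-2$. Choose a direction outside this subset, and let $s$ be the coordinate along it. The projections of $B_1$ and $B_2$ along that direction are disjoint. After a shear of $\mathbb R^{d-1}$, we may therefore assume that $s<0$ on $B_1$ and $s>0$ on $B_2$.

**Step 3: separation.** For small $\theta>0$, put
$$\rho=\tfrac12(g_2-g_1),\qquad h=\theta s\rho,\qquad \phi=\min\bigl(|z-g_1|-h,\ |z-g_2|+h\bigr).$$
We claim that on each vertical line, every value of $\phi$ on $X$ is smaller than every value on $Y$.

Consider a point of $X$ at height $g_1$, where $\phi\le-h$, and a point of $Y$ at height $z$ on the same line. Certainly $|z-g_1|-h>-h$. It remains to check that $|z-g_2|>-2h$. This is immediate if $h>0$ or if $g_1=g_2$. Otherwise $s\le0$. The compact set $\pi(X)\cap\{s\le0\}$ misses $B_2$, so $|z-g_2|$ has a uniform positive lower bound there, and a small $\theta$ suffices. Points of $X$ at height $g_2$ are handled symmetrically.

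A partition of unity now gives a continuous function $c$ on $\mathbb R^{d-1}$ such that $\phi-c$ is negative on $X$ and positive on $Y$. These inequalities survive a small constant increase of $g_2$, so we may assume $\rho>0$. Then
$$\phi=\rho\,W\!\left(\theta s,\ \frac{z-(g_1+g_2)/2}{\rho}\right),$$
with $|\theta s|\le1$ on the data.

The separating map therefore consists of the three-neuron block $z\mapsto W(\theta s,z)$, preceded and followed by homeomorphisms. Smoothing their coefficient functions shows that these homeomorphisms are limits of diffeomorphisms. By Appendix A.1, we may replace them with invertible one-neuron blocks. ∎
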